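\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb,amsmath,amsthm,algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{{\bf A}}
\newcommand{\Sp}{{\bf S}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}

\begin{document}

\title{Pareto-optimal strong equilibrium in capacity allocation game with arbitrary concave utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the capacity allocation game of G\k{a}sior and Drwal, each of the $L$ links of a network is a player dividing its capacity among flows. A strongly Pareto-optimal Nash equilibrium was known to be computable for isoelastic utilities with a common exponent. We give an algorithm which, for arbitrary nondecreasing concave utilities, finds a profile that is both strongly Pareto-optimal and a strong Nash equilibrium. It solves $O(L^2)$ linear programs and single-link problems, and takes polynomial time for piecewise linear utilities. We show that concavity cannot be dropped. We then bound the loss of welfare on every topology. For nonnegative utilities, uniform or path length payoffs, and longest path $D$, the loss is at most a factor $D$. For isoelastic utilities with exponent in $(0,1)$ we determine the exact factor, which is $(D+1)/(2\sqrt D)$ for square roots. No choice of Pareto-optimal Nash equilibrium has a better worst case. Finally, for linear utilities, uniform payoffs and $D\ge3$, approximating the best strongly Pareto-optimal equilibrium within $D-5/4$ is NP-hard.

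\medskip
\noindent
\textit{\textbf{Keywords:} computer networks, algorithmic game theory, capacity allocation, strong equilibrium}
\end{abstract}

\section{Introduction}

The rate of a transmission in a communication network is limited by every link on its path. When links are managed independently, each of them favors the flows that it finds most valuable. A rate allocation should then meet three requirements. The links should have no reason to abandon it, it should not be possible to help some links at no cost to the others, and the total utility of the flows should be high.

G\k{a}sior and Drwal \cite{gd} modeled this situation as a game between links. Their main result is an algorithm that finds a strongly Pareto-optimal pure Nash equilibrium, provided that all utilities are isoelastic with the same exponent. This assumption excludes flows charged per bit, flows with a maximal useful rate, and mixtures of different kinds of traffic. Their theorem addresses deviations by one link, although an operator usually controls many. Moreover, they bound the loss of total utility only on a serial network, and treat the algorithm as a heuristic elsewhere.

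In this paper we remove these three limitations. The main obstacle is that a link may be indifferent between flows. How such a tie should be broken can depend on much less valuable flows elsewhere in the network, and a wrong choice destroys Pareto optimality.

\subsection{Related Work}

The underlying optimization problem is network utility maximization \cite{kelly}, often studied with isoelastic utilities \cite{mo}. The algorithm of \cite{gd} is a form of progressive filling, the classical method for computing max-min fair rates \cite{bg}. Harks et al.\ \cite{hhss} study filling with flow-dependent speeds. They prove the existence of strong equilibria \cite{aumann} in a different game, in which flows choose routes.

Apart from \cite{gd}, the closest work is that of Anshelevich and Hoefer \cite{ah}. Their minimum effort games on graphs correspond to our game with uniform payoffs and paths of two links. For concave rewards they construct pairwise equilibria, note that the construction extends to strong equilibria, and prove a tight Price of Anarchy of $2$. They also show that pairwise equilibria may fail to exist for convex rewards. Their existence results for hyperedges concern convex rewards. A strong equilibrium need not be strongly Pareto-optimal, as Example~\ref{ex:tie} shows. Bounds on the inefficiency of strong equilibria that are linear in the number of complementary groups in a project appear in \cite{bstv}. Castera, Fixary and Laraki \cite{cfl} treat hypergraphs with budgets and more general payoffs, under stability notions in which one hyperedge is increased at a time.

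The conflict between tie-breaking and efficiency is well known in matching markets \cite{ee}. Matchings that are both stable and Pareto-optimal can be computed in two-sided markets \cite{chen}. In hedonic games with a common ranking, an indivisible relative of our game, Pareto-optimal core stable partitions exist, but finding one is NP-hard already for coalitions of size three \cite{ck}.

We borrow two ideas. Serving players in order of marginal utility comes from progressive filling and from \cite{ah,gd}. Letting a player narrow down a set of outcomes, instead of selecting one, comes from serial dictatorship with indifferences \cite{svensson,cech}.

\subsection{Original contribution}

Our main result (Theorems \ref{thm:strong} and \ref{thm:pareto}) is that \emph{for every routing matrix and all nondecreasing concave utilities, Algorithm~\ref{alg} finds a strongly Pareto-optimal strong Nash equilibrium}. For strictly concave utilities, which include those of \cite{gd}, the equilibrium is super-strong. The new ingredient is a rule that orders the links adaptively, so that all unresolved ties form a product of polytopes, with one factor for each level of marginal utility. The result is complemented as follows.

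\begin{enumerate}
\item Concavity is necessary. Every continuous nondecreasing utility that is not concave occurs, together with two concave ones, in a two-link game with no Pareto-optimal Nash equilibrium (Theorem~\ref{thm:necessary}).
\item For nonnegative utilities we bound the loss of welfare on all topologies (Theorem~\ref{thm:upper}). The bound also covers the algorithm of \cite{gd} for exponents in $(0,1)$. For uniform and for path length payoffs it is exact, and no other Pareto-optimal Nash equilibrium has a better worst case (Theorem~\ref{thm:lower}).
\item For piecewise linear utilities the algorithm takes polynomial time (Theorem~\ref{thm:time}). For linear utilities, uniform payoffs and paths of at most $D\ge3$ links, its factor $D$ cannot be lowered to $D-5/4$ by a polynomial-time algorithm with strongly Pareto-optimal output, even relative to the best strongly Pareto-optimal equilibrium, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
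\end{enumerate}

For general concave utilities we assume that single-link problems can be solved exactly. Ties are resolved by linear programs involving several links, so we do not claim a decentralized implementation when ties occur.

\subsection{Organization of paper}

Section~\ref{sec:game} recalls the game. Section~\ref{sec:alg} presents the algorithm and proves that it finds a strong equilibrium. Section~\ref{sec:props} deals with Pareto optimality and welfare, and Section~\ref{sec:comp} with computational complexity. Section~\ref{sec:concl} contains closing remarks.

\section{Capacity allocation game}\label{sec:game}

\subsection{Network utility maximization problem}

There are $L$ links with capacities $c_l>0$, and $R$ flows described by an arbitrary zero-one routing matrix $\A=[a_{lr}]$. Let $\R_l=\{r:a_{lr}=1\}$. The path of flow $r$ is the set $\{l:a_{lr}=1\}$. Its size is denoted by $d_r\ge1$, and $D=\max_r d_r$. A flow with $d_r=1$ is \emph{local}. For a vector $\z$ indexed by any subset of the flows, $\A_l\z$ denotes the sum of its coordinates that belong to $\R_l$.

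Flow $r$ has a utility $u_r:[0,\infty)\to\mathbb{R}\cup\{-\infty\}$ which is nondecreasing, concave, finite on $(0,\infty)$, and satisfies $u_r(0)=\lim_{t\downarrow0}u_r(t)$. We call such functions \emph{concave utilities}. Examples are the isoelastic functions $w_rt^{1-\gamma}/(1-\gamma)$ for $\gamma>0$, read as $w_r\log t$ for $\gamma=1$.

A rate vector $\x\ge0$ is \emph{feasible} if $\A_l\x\le c_l$ for all $l$. Its \emph{welfare} is $\W(\x)=\sum_ru_r(x_r)$. The maximum of $\W$ over feasible vectors is denoted by $\W^*$.

\subsection{Definition of the game}

Link $l$ chooses allocations $s_{lr}\ge0$, $r\in\R_l$, with sum at most $c_l$. A profile $\Sp$ results in the feasible rates $x_r=\min_{l:a_{lr}=1}s_{lr}$ and in the payoffs
$$
Q_l(\x)=\sum_{r\in\R_l}f_r(x_r),\qquad f_r=b_ru_r,
$$
where $b_r>0$ are given weights. As in \cite{gd}, payoffs are \emph{uniform} if $b_r=1$, and are \emph{path length payoffs} if $b_r=1/d_r$. Every feasible $\x$ results from the profile $\Sp(\x)$ given by $s_{lr}=x_r$.

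\begin{definition}
A profile is a \emph{strong Nash equilibrium} if no nonempty set of links can change its strategies so that all its members gain. It is \emph{super-strong} if no set can do so with some member gaining and no member losing. A profile is \emph{Pareto-optimal} if no profile makes all links gain. It is \emph{strongly Pareto-optimal} if no profile makes some link gain while no link loses.
\end{definition}

\section{Algorithms for computing strategies}\label{sec:alg}

We first describe the outcomes of progressive filling in terms of prices, and show that they need not be strongly Pareto-optimal. We then give an algorithm that selects the right outcome.

\subsection{Progressive filling}

Let $M=2\max_lc_l$. The \emph{demand} of flow $r$ at price $\mu\ge0$ is the nonempty compact interval
$$
I_r(\mu)=[\alpha_r(\mu),\beta_r(\mu)]=\arg\max_{0\le t\le M}\big(f_r(t)-\mu t\big).
$$

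\begin{lemma}\label{lem:demand}
The function $\beta_r$ is nonincreasing and left-continuous, and $\beta_r(\mu')\to\alpha_r(\mu)$ as $\mu'\downarrow\mu$. Moreover, $\beta_r(0)=M$, and $\beta_r(\mu)\to0$ as $\mu\to\infty$.
\end{lemma}

\begin{proof}
Let $t\in I_r(\mu)$ and $t'\in I_r(\mu')$ with $\mu<\mu'$. Adding the two optimality inequalities gives $(\mu'-\mu)(t-t')\ge0$, so $\beta_r(\mu')\le\alpha_r(\mu)$. By continuity, a limit of demanded rates is demanded at the limit price. Hence the left limit of $\beta_r$ at $\mu$ lies in $I_r(\mu)$ and is at least $\beta_r(\mu)$. The right limit lies in $I_r(\mu)$ and is at most $\alpha_r(\mu)$. This identifies both limits.

Since $f_r$ is nondecreasing, $\beta_r(0)=M$. Finally, for $0<\epsilon<M$, the rate $\epsilon$ is better than every rate $t\ge2\epsilon$ as soon as $\mu\epsilon>f_r(M)-f_r(\epsilon)$.
\end{proof}

Progressive filling lowers a common price, lets the rates follow the demands, and fixes the flows of a link when that link becomes full. Its outcomes have the following property, a version of the bottleneck condition of \cite{bg}.

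\begin{definition}
A feasible vector $\x$ is \emph{supported} by prices $p_1,\dots,p_L\ge0$ if $\A_l\x=c_l$ whenever $p_l>0$, and
$$
x_r\in I_r(\pi_r)\ \text{ for all } r,\qquad\text{where }\pi_r=\max_{l:a_{lr}=1}p_l.
$$
\end{definition}

For a supported vector all values $f_r(x_r)$ are finite, and
\begin{equation}\label{eq:super}
f_r(t)-f_r(x_r)\le\pi_r(t-x_r)\qquad(0\le t\le M),
\end{equation}
with equality exactly for $t\in I_r(\pi_r)$.

\begin{remark}\label{rem:gd}
The rates computed by the iterated algorithm of \cite{gd} are supported. In that algorithm, link $l$ offers $t_l(b_rw_r)^{1/\gamma}$ to each flow that is not yet fixed, where $t_l$ does not decrease between iterations. A flow is fixed by a full link having the least $t_l$ on its path. Take $p_l=t_l^{-\gamma}$ at the moment when $l$ fixes flows, and $p_l=0$ for links that never do.
\end{remark}

\begin{example}\label{ex:tie}
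Take three links with capacities $1,5,5$ and uniform payoffs. Four flows have paths $\{1,2\}$, $\{1,3\}$, $\{3\}$, $\{2,3\}$ and utilities $8t$, $8t$, $4t$, $3t$. Link 1 fills first and is indifferent between its two flows. Depending on its choice $\tau\in[0,1]$, filling ends with
$$
\x=(\tau,\,1-\tau,\,4+\tau,\,0),\qquad\text{with payoffs }(8,\,8\tau,\,24-4\tau).
$$
All these vectors are supported by the prices $(8,0,4)$. However, the vector $\y=(0,1,4-4\tau,4\tau)$ has payoffs $(8,12\tau,24-4\tau)$, so $\x$ is dominated unless $\tau=0$. Passing to $\y$ does not help, since link 3 would then move capacity from flow 4 to flow 3.

If flow 3 is placed on link 2 instead, the correct choice becomes $\tau=1$. Thus the tie cannot be broken by looking only at the two most valuable flows.
\end{example}

\subsection{Deferred allocation algorithm}

Our algorithm keeps ties open. For convenience we add to each link a local \emph{idle flow} with utility $0$. Its demand is $\{0\}$ at positive prices and $[0,M]$ at price $0$. Idle flows do not affect payoffs and are deleted from the output.

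The algorithm maintains a set $N$ of \emph{open} links, a set $K$ of \emph{frozen} flows, and a polytope $F\subseteq\mathbb{R}^K$ of rates still admissible for the frozen flows. An open link reserves for these flows the largest load that they could put on it:
$$
m_l(F)=\max_{{\bf w}\in F}\A_l{\bf w}.
$$
When a link is closed, it restricts $F$ to the points at which its reservation is fully used. One pass of the outer loop is called a \emph{phase}.

\begin{algorithm}[ht]
\caption{Deferred Allocation Algorithm}\label{alg}
\begin{algorithmic}[1]
\State $N\gets\{1,\dots,L\}$, \ $K\gets\emptyset$, \ $F\gets$ the one-point space $\mathbb{R}^\emptyset$
\While{$N\ne\emptyset$}
\State $\mu\gets$ the largest price with $m_l(F)+\sum_{r\in\R_l\setminus K}\beta_r(\mu)\ge c_l$ for some $l\in N$\label{st:price}
\State $Z\gets\prod_{r\notin K}I_r(\mu)$
\While{there are $k\in N$ and $\z\in Z$ such that $m_l(F)+\A_l\z\le c_l$ for all $l\in N$, with equality for $l=k$}\label{st:test}
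\State $Z\gets\{\z\in Z:\A_k\z=c_k-m_k(F)\}$\label{st:Z}
\State $F\gets\{{\bf w}\in F:\A_k{\bf w}=m_k(F)\}$\label{st:F}
\State $p_k\gets\mu$, \ $N\gets N\setminus\{k\}$ \Comment{link $k$ is closed}
\EndWhile
\State $J\gets$ the flows outside $K$ that traverse a link closed in this phase
\State $P\gets$ the projection of $Z$ on $\mathbb{R}^J$
\State $F\gets F\times P$, \ $K\gets K\cup J$\label{st:join}
\EndWhile
\State \Return any $\x\in F$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:correct}
Algorithm~\ref{alg} is well defined. It has at most $L$ phases, and their prices strictly decrease. Its output, with the idle flows included, satisfies $\A_l\x=c_l$ for all $l$. With or without these flows, the output is supported by $p_1,\dots,p_L$.
\end{proposition}

\begin{proof}
At the start of each phase, $K$ is the set of flows traversing closed links. We show by induction that $F$ is then nonempty and that
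\begin{equation}\label{eq:inv}
m_l(F)+\sum_{r\in\R_l\setminus K}\beta_r(\bar\mu)<c_l\qquad\text{for all }l\in N,
\end{equation}
where $\bar\mu$ is the price of the previous phase. For the first phase, any sufficiently large $\bar\mu$ works, by Lemma~\ref{lem:demand}.

The condition in step~\ref{st:price} holds at price $0$, because the idle flow of an open link is not frozen. It fails at $\bar\mu$. By monotonicity and left-continuity, there is a largest price $\mu$ satisfying it, and $\mu<\bar\mu$.

Call $\z\in Z$ \emph{safe} if
$$
\psi(\z):=\max_{l\in N}\big(m_l(F)+\A_l\z-c_l\big)\le0.
$$
The condition of step~\ref{st:price} fails at every price above $\mu$. Letting that price decrease to $\mu$ shows that $(\alpha_r(\mu))_{r\notin K}$ is safe. A safe point continues to exist during the inner loop. Indeed, the point used to close $k$ remains in $Z$, while step~\ref{st:F} leaves $F$ nonempty and cannot increase any reservation.

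Suppose that $N\neq\emptyset$ and $\psi(\z')\ge0$ for some $\z'\in Z$. Then $\psi$ vanishes somewhere on the segment between $\z'$ and a safe point. Since $Z$ is convex, the test in step~\ref{st:test} succeeds. Taking $\z'=(\beta_r(\mu))_{r\notin K}$ shows that every phase closes a link. It also follows that, when the inner loop ends,
\begin{equation}\label{eq:slack}
m_l(F)+\A_l\z<c_l\qquad\text{for all }l\in N,\ \z\in Z.
\end{equation}
The equations added in step~\ref{st:Z} involve only flows of $J$. Therefore
$$
Z=P\times\prod_{r\notin K\cup J}I_r(\mu).
$$
Maximizing the left side of \eqref{eq:slack} over this product gives \eqref{eq:inv} for the next phase.

At the end all flows are frozen. The output satisfies the equations imposed in steps \ref{st:Z} and \ref{st:F} for each link $k$, and their sum is $\A_k\x=c_k$. A flow is frozen in the first phase that closes a link on its path. As prices decrease, the price of that phase is $\pi_r$, and so $x_r\in I_r(\pi_r)$. Finally, the idle flow of a link with $p_l>0$ has rate $0$, so deleting it leaves the link full.
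\end{proof}

\begin{remark}\label{rem:product}
Let $\mu_h$ and $J_h$ be the price and the set $J$ of phase $h$. At every moment,
$$
F=\prod_hP_h,\qquad P_h\subseteq\prod_{r\in J_h}I_r(\mu_h),
$$
where $h$ ranges over the completed phases. Indeed, step~\ref{st:join} appends a factor. A linear function is maximized on a product exactly when it is maximized on each factor, so step~\ref{st:F} replaces each $P_h$ by its face maximizing $\A_k$.
\end{remark}

\begin{example}
In the network of Example~\ref{ex:tie}, the first phase has price $8$ and closes link 1. The admissible rates of flows 1 and 2 are $(\tau,1-\tau)$, $0\le\tau\le1$, and links 2 and 3 each reserve one unit. The second phase has price $4$ and closes link 3, which claims its reservation and so forces $\tau=0$. Link 2 is closed at price $0$. The output is $(0,1,4,0)$.
\end{example}

\subsection{Strong Nash equilibrium}

\begin{theorem}\label{thm:strong}
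For arbitrary concave utilities, the output $\x$ of Algorithm~\ref{alg} gives a strong Nash equilibrium $\Sp(\x)$. If all utilities are strictly concave, this equilibrium is super-strong.
\end{theorem}

We prove this for every supported vector, using the following lemma.

\begin{lemma}\label{lem:link}
Let $\x$ be supported, let $\y$ be feasible, and let $k$ be a link. Suppose that $y_r\le x_r$ for all $r\in\R_k$ with $\pi_r>p_k$. Then $Q_k(\y)\le Q_k(\x)$. The inequality is strict if $y_r\ne x_r$ for some $r\in\R_k$ with strictly concave utility.
\end{lemma}

\begin{proof}
Every $r\in\R_k$ has $\pi_r\ge p_k$, so the hypothesis gives $\pi_r(y_r-x_r)\le p_k(y_r-x_r)$. By \eqref{eq:super},
$$
Q_k(\y)-Q_k(\x)\le p_k(\A_k\y-\A_k\x)\le0,
$$
since either $p_k=0$ or $\A_k\x=c_k$. For a strictly concave utility, \eqref{eq:super} is strict at $t\ne x_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
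Let a coalition $C$ deviate from $\Sp(\x)$, resulting in rates $\y$. Links outside $C$ keep their allocations, so $y_r\le x_r$ for every flow traversing such a link. Choose $k\in C$ with the highest price. A flow with $\pi_r>p_k$ traverses a link outside $C$. By Lemma~\ref{lem:link}, link $k$ does not gain.

Now let the utilities be strictly concave. If some member gains, then some member carries a flow whose rate has changed. Choose $k$ with the highest price among the members that carry such a flow. A flow with a changed rate and with $\pi_r>p_k$ must traverse a link outside $C$. Lemma~\ref{lem:link} applies again and shows that $k$ loses.
\end{proof}

\begin{remark}
With ties, a super-strong equilibrium may not exist. Keep only flows 1 and 2 in Example~\ref{ex:tie}. In every profile one of them has rate below $1$. Its two links can raise this rate to $1$, whereupon link 1 does not lose and the other link gains.
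\end{remark}

\section{Properties of the game}\label{sec:props}

\subsection{Pareto optimality}

Example~\ref{ex:tie} shows that supporting prices do not imply strong Pareto optimality. The next proof relies on the product structure of Remark~\ref{rem:product}.

\begin{theorem}\label{thm:pareto}
For arbitrary concave utilities, the output $\x$ of Algorithm~\ref{alg} gives a strongly Pareto-optimal profile $\Sp(\x)$.
\end{theorem}

\begin{proof}
Let $\y$ be feasible, with $Q_l(\y)\ge Q_l(\x)$ for all $l$. Assign the unused capacities to idle flows, so that $\A_l\y=\A_l\x=c_l$ for all $l$. We show that the following statements hold throughout the execution:
\begin{enumerate}
\item[(a)] the restriction of $\y$ to $K$ belongs to $F$;
\item[(b)] for every link $k$ closed in the current phase, we have $Q_k(\y)=Q_k(\x)$, we have $y_r\in I_r(\mu)$ for all $r\in\R_k\setminus K$, and $\y$ satisfies the equation added for $k$ in step~\ref{st:Z}.
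\end{enumerate}
They hold initially. At the end of a phase, (b) says that the restriction of $\y$ to $J$ lies in $P$, so step~\ref{st:join} preserves (a).

It remains to consider the closing of a link $k$ at price $\mu$. Let $F=\prod_hP_h$ just before this happens, and let $\x^h,\y^h$ be the restrictions of $\x,\y$ to $J_h$. By (a), $\y^h\in P_h$. The output $\x$ survives step~\ref{st:F}, so $\x^h$ maximizes $\A_k$ over $P_h$. Hence
$$
\A_k\y^h\le\A_k\x^h\qquad\text{for every }h.
$$
Flows of $J_h$ have $\pi_r=\mu_h>\mu$, and flows of $\R_k\setminus K$ have $\pi_r=\mu$. Using \eqref{eq:super} and then $\A_k\y=\A_k\x$, we obtain
\begin{align*}
0\le Q_k(\y)-Q_k(\x)
&\le\sum_h\mu_h\big(\A_k\y^h-\A_k\x^h\big)+\mu\sum_{r\in\R_k\setminus K}(y_r-x_r)\\
&=\sum_h(\mu_h-\mu)\big(\A_k\y^h-\A_k\x^h\big)\le0.
\end{align*}
Thus equality holds throughout, and $Q_k(\y)=Q_k(\x)$. Equality in the last step gives $\A_k\y^h=\A_k\x^h$ for every $h$, so (a) survives step~\ref{st:F}. Equality in \eqref{eq:super} gives $y_r\in I_r(\mu)$ for $r\in\R_k\setminus K$. Finally, $\A_k\y=c_k$ yields $\sum_{r\in\R_k\setminus K}y_r=c_k-m_k(F)$. This proves (b).

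Every link is eventually closed, so no link gains under $\y$.
\end{proof}

The class of concave utilities cannot be enlarged by any continuous nondecreasing function, even if we ask only for an ordinary Nash equilibrium and ordinary Pareto optimality.

\begin{theorem}\label{thm:necessary}
Let $u:[0,\infty)\to\mathbb{R}$ be continuous and nondecreasing, but not concave. There is a game with uniform payoffs, two links, one flow with utility $u$ and two flows with piecewise linear concave utilities, in which no pure Nash equilibrium is Pareto-optimal.
\end{theorem}

\begin{proof}
Choose an interval $[0,T]$ on which $u$ differs from its least concave majorant. Let $(t_1,t_3)$ be a maximal open interval on which the majorant exceeds $u$. The majorant is affine there, with some slope $\lambda$, and agrees with $u$ at both ends. Thus
\begin{equation}\label{eq:chord}
u(t)-\lambda t\le u(t_1)-\lambda t_1=u(t_3)-\lambda t_3\qquad(0\le t\le t_3),
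\end{equation}
with strict inequality on $(t_1,t_3)$. As $u$ is nondecreasing, $\lambda>0$. So we may choose $t_2\in(t_1,t_3)$ with $u(t_2)>u(t_1)$, and then $\sigma>0$ with
$$
u(t_3)-u(t_2)<\sigma(t_3-t_2)<u(t_3)-u(t_1).
$$

Both links have capacity $t_3$ and carry the flow with utility $u$. Link 1 has a local flow with utility $\sigma\min\{t,t_3-t_2\}$. Link 2 has a local flow with utility $\mu t$, where $\mu\in(0,\lambda)$ is chosen below. If the shared flow has rate $t$ and the local flows get the rest, the payoffs are
$$
q_1(t)=u(t)+\sigma\min\{t_3-t,\,t_3-t_2\},\qquad q_2(t)=u(t)+\mu(t_3-t).
$$
By the choice of $\sigma$, we have $q_1(t_1)<q_1(t_3)<q_1(t_2)$. Also, $q_1$ is nondecreasing on $[0,t_2]$. Hence there is $\eta>0$ with $t_1+\eta<t_2<t_3-\eta$ such that
$$
q_1<q_1(t_3)\ \text{ on }[0,t_1+\eta],\qquad q_1<q_1(t_2)\ \text{ on }[t_3-\eta,t_3].
$$
By \eqref{eq:chord} and compactness, we can take $\mu$ so close to $\lambda$ that $q_2<q_2(t_1)$ on $[t_1+\eta,t_3-\eta]$. Since $\mu<\lambda$, \eqref{eq:chord} also gives $q_2<q_2(t_3)$ on $[0,t_3)$.

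Consider a Nash equilibrium in which the shared flow has rate $t$. Link $i$ receives at most $q_i(t)$, and on its own it can secure $q_i(t')$ for any $t'\le t$. Link 1 therefore rules out $t\ge t_3-\eta$, and link 2 rules out $t\in[t_1+\eta,t_3-\eta]$. So $t<t_1+\eta$, and both links gain when the shared flow is given rate $t_3$.
\end{proof}

\subsection{Welfare and Price of Stability}

Ratios of welfare require a fixed sign, so we now assume nonnegative utilities. For $0\le\gamma<1$, let $\mathcal{U}_\gamma$ consist of the functions $\phi^{1-\gamma}$, where $\phi$ is a nonnegative concave utility. The class $\mathcal{U}_0$ consists of all nonnegative concave utilities and contains every $\mathcal{U}_\gamma$. For $\gamma>0$, the class $\mathcal{U}_\gamma$ contains all isoelastic utilities with exponents in $[\gamma,1)$, also when capped at a maximal rate.

For $\kappa\ge1$ put $\rho(\kappa,0)=\kappa$, and for $0<\gamma<1$ put
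\begin{equation}\label{eq:rho}
\rho(\kappa,\gamma)=\max_{0\le\xi\le1}\frac{\big(\xi+(1-\xi)\kappa^{1/\gamma}\big)^\gamma}{\xi+(1-\xi)\kappa}.
\end{equation}
This is the classical Kantorovich-type bound on a ratio of power means \cite{cs}. For $\kappa>1$ the quotient equals $1$ at both endpoints and exceeds $1$ between them. Differentiation gives
$$
\rho(\kappa,\gamma)=\gamma^\gamma(1-\gamma)^{1-\gamma}\,\frac{H}{(H-1)^{1-\gamma}},\qquad H=\frac{\kappa^{1/\gamma}-1}{\kappa-1}.
$$
In particular, $\rho(\kappa,\frac12)=(\kappa+1)/(2\sqrt\kappa)$, and $\rho(\kappa,\gamma)\sim\gamma^\gamma(1-\gamma)^{1-\gamma}\kappa^{1-\gamma}$ as $\kappa\to\infty$.

\begin{theorem}\label{thm:upper}
Let all utilities belong to $\mathcal{U}_\gamma$, where $0\le\gamma<1$, and let $\kappa=\max_r(d_rb_r)/\min_rb_r$. Every supported vector $\x$, and in particular the output of Algorithm~\ref{alg}, satisfies
$$
\W^*\le\rho(\kappa,\gamma)\,\W(\x).
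$$
For both uniform and path length payoffs, $\kappa=D$.
\end{theorem}

\begin{proof}
The last statement is immediate. Let $\y$ be feasible, and put $b=\min_rb_r$ and $g_r=\pi_r/b_r$. The sum of the prices on the path of $r$ lies between $\pi_r$ and $d_r\pi_r$. It can therefore be written as $b\delta_rg_r$ with $\delta_r\in[1,\kappa]$. Links with positive prices are full under $\x$, so
\begin{equation}\label{eq:vi}
\sum_r\delta_rg_r(y_r-x_r)=\frac1b\sum_lp_l(\A_l\y-\A_l\x)\le0.
\end{equation}
By \eqref{eq:super}, $u_r(t)\le u_r(x_r)+g_r(t-x_r)$ on $[0,M]$. Taking $t=0$ gives $g_rx_r\le u_r(x_r)$. For $\gamma=0$ we conclude from \eqref{eq:vi} that
$$
\W(\y)-\W(\x)\le\sum_rg_r(y_r-x_r)\le\sum_r(\delta_r-1)g_r(x_r-y_r)\le(\kappa-1)\W(\x).
$$

Now let $\gamma>0$ and $u_r=\phi_r^{1-\gamma}$. A flow with $u_r\equiv0$ has $g_rx_r=0$, so its term in \eqref{eq:vi} is nonnegative and the flow can be omitted. If no flow remains, there is nothing to prove. Every remaining flow has $\phi_r(x_r)>0$. Otherwise $x_r=0$ and $\phi_r(t)\ge\epsilon t$ near $0$ for some $\epsilon>0$, which contradicts $u_r(t)\le g_rt$.

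Since $x_r<M$, the number $g_r$ is a supergradient of $u_r$ at $x_r$. By the chain rule for one-sided derivatives, $g_r\phi_r(x_r)^\gamma/(1-\gamma)$ is a supergradient of $\phi_r$ there. Consequently
$$
0\le\phi_r(y_r)\le t_r\,\phi_r(x_r),\qquad\text{where }t_r=1+\frac{g_r(y_r-x_r)}{(1-\gamma)u_r(x_r)},
$$
and so $u_r(y_r)\le t_r^{1-\gamma}u_r(x_r)$.

Let $\nu$ be the probability vector with $\nu_r$ proportional to $\delta_ru_r(x_r)$, and let $\theta_r=\kappa/\delta_r\in[1,\kappa]$. Then $u_r(x_r)$ is proportional to $\nu_r\theta_r$, and \eqref{eq:vi} says that $\sum_r\nu_rt_r\le1$. H\"older's inequality gives
$$
\frac{\W(\y)}{\W(\x)}\le\frac{\sum_r\nu_r\theta_rt_r^{1-\gamma}}{\sum_r\nu_r\theta_r}\le\frac{\big(\sum_r\nu_r\theta_r^{1/\gamma}\big)^\gamma}{\sum_r\nu_r\theta_r}.
$$
Write $\sum_r\nu_r\theta_r=\xi+(1-\xi)\kappa$ with $\xi\in[0,1]$. The convex function $\theta^{1/\gamma}$ lies below its chord on $[1,\kappa]$. Hence $\sum_r\nu_r\theta_r^{1/\gamma}\le\xi+(1-\xi)\kappa^{1/\gamma}$, and the claim follows from \eqref{eq:rho}.
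\end{proof}

By Remark~\ref{rem:gd}, the bound applies to the algorithm of \cite{gd} when $0<\gamma<1$. For $\gamma=\frac12$ and $D=2$, for instance, the ratio is below $1.061$. We next show that the loss is caused by the solution concept, and not by the algorithm. The two topologies below are those of Examples 4 and 3 in \cite{gd}.

\begin{theorem}\label{thm:lower}
Let $D\ge2$ and $0<\gamma<1$. There are games with longest path $D$ and isoelastic utilities of exponent $\gamma$ such that:
\begin{enumerate}
\item[(a)] with uniform payoffs, every Pareto-optimal pure Nash equilibrium has welfare $\W^*/\rho(D,\gamma)$;
\item[(b)] with path length payoffs, every pure Nash equilibrium has welfare at most $\W^*/\rho(D,\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $B_1,B_2>0$, the strictly concave function $B_1^\gamma z^{1-\gamma}+B_2^\gamma(1-z)^{1-\gamma}$ on $[0,1]$ attains its maximum $(B_1+B_2)^\gamma$ at $z=B_1/(B_1+B_2)$. Let $\xi\in(0,1)$ attain the maximum in \eqref{eq:rho} for $\kappa=D$, and set
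\begin{align*}
q(z)&=\xi^\gamma z^{1-\gamma}+(1-\xi)^\gamma(1-z)^{1-\gamma},\\
\omega(z)&=\xi^\gamma z^{1-\gamma}+D(1-\xi)^\gamma(1-z)^{1-\gamma}.
\end{align*}
The function $q$ has its unique maximum at $\xi$. The function $\omega$ has its maximum at a point below $\xi$, and
$$
\frac{\max\omega}{\omega(\xi)}=\frac{\big(\xi+(1-\xi)D^{1/\gamma}\big)^\gamma}{\xi+(1-\xi)D}=\rho(D,\gamma).
$$
Both games have $D$ links of capacity $1$ and one long flow through all of them. In a Nash equilibrium, a local flow receives all the capacity that the long flow leaves unused on its link.

(a) The long flow has utility $\xi^\gamma t^{1-\gamma}$. Every link has one local flow with utility $(1-\xi)^\gamma t^{1-\gamma}$. Then $\W^*=\max\omega$. In an equilibrium where the long flow has rate $z$, all links receive $q(z)$ and the welfare is $\omega(z)$. Pareto optimality forces $z=\xi$.

(b) The long flow has utility $D(1-\xi)^\gamma t^{1-\gamma}$. Only link 1 has a local flow, with utility $\xi^\gamma t^{1-\gamma}$. Again $\W^*=\max\omega$. In an equilibrium where the local flow has rate $z$, link 1 receives $q(z)$ and the welfare is $\omega(z)$. If $z<\xi$, link 1 gains by raising the local rate to $\xi$ at the expense of the long flow. So $z\ge\xi$, and $\omega(z)\le\omega(\xi)$ by concavity.
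\end{proof}

\begin{corollary}
Let $D\ge2$ and $0\le\gamma<1$, and consider games with longest path $D$ and utilities in $\mathcal{U}_\gamma$. For each of the two payoff types, the supremum of the ratio of $\W^*$ to the welfare of the best Pareto-optimal Nash equilibrium is $\rho(D,\gamma)$. For path length payoffs this is also the supremum of the Price of Stability, that is, of the ratio of $\W^*$ to the welfare of the best Nash equilibrium.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:strong}, \ref{thm:pareto} and \ref{thm:upper}. For $\gamma>0$ the lower bounds are given by Theorem~\ref{thm:lower}. For $\gamma=0$ use the same games with exponent $\gamma'\downarrow0$. The quotient in \eqref{eq:rho} then tends to $D/(\xi+(1-\xi)D)$ for each fixed $\xi<1$, and this limit tends to $D$ as $\xi\to1$.
\end{proof}

For uniform payoffs the Price of Stability is $1$ \cite{gd}. In that case $\rho(D,\gamma)$ is exactly the worst-case cost of insisting on Pareto optimality.

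\section{Computational complexity}\label{sec:comp}

By a \emph{single-link problem} we mean the following: for one link, find the largest price at which the demands $\beta_r$ of its unfrozen flows reach a given total, and the demand intervals at that price.

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg} requires $O(L^2)$ single-link problems, $O(L(L+R))$ further evaluations of demand intervals, and $O(L^2)$ linear programs of dimension $O(L+R)$. If all data are rational and the utilities are piecewise linear, given by their breakpoints and slopes, it runs in polynomial time.
\end{theorem}

\begin{proof}
Each phase solves one single-link problem per open link and evaluates each demand once. The polytopes $F$ and $Z$ are described by bounds on variables and $O(L)$ equations with zero-one coefficients. The projection $P$ is obtained by dropping the variables outside $J$. The test in step~\ref{st:test} is performed at most $2L$ times. Each time, at most $L$ linear programs give the reservations, and at most $L$ more check the candidates for $k$. Updating the reservations for step~\ref{st:price} takes at most $L$ programs per phase.

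For piecewise linear utilities, each price $\mu$ is zero or a slope of some $f_r$. Each endpoint of a demand interval is $0$, $M$ or a breakpoint. It remains to show that the reservations have polynomial encoding length. Define
$$
G=\Big\{{\bf w}\in\prod_{r\in K}I_r(\pi_r):\ \A_k{\bf w}=c_k\text{ for all links $k$ closed in completed phases}\Big\}.
$$
We claim that $F$ is always a face of $G$. Step~\ref{st:F} replaces $F$ by one of its faces. At the end of a phase, put $B=\prod_{r\in J}I_r(\mu)$. Then $F\times B$ is a face of $G\times B$. The new $F$ and the new $G$ arise by intersecting these two polytopes with the same affine subspace, given by $\A_k\x=c_k$ for the links just closed. This preserves the face relation, and proves the claim.

Hence every reservation is a sum of coordinates of a vertex of $G$. The polytope $G$ is defined by a zero-one matrix, the capacities and the endpoints of demand intervals, so its vertices have polynomial encoding length. All the linear programs are therefore of polynomial size.
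\end{proof}

Theorem~\ref{thm:lower} concerns the worst case. One might still hope to find, in each given game, a strongly Pareto-optimal equilibrium close to the best such equilibrium. We show that the factor $D$ of Theorem~\ref{thm:upper} is nearly optimal in this sense too.

We use a theorem of Dinur, Guruswami, Khot and Regev \cite{dgkr}, in the unweighted form stated in \cite[Theorem~5]{gl}. For all fixed $D\ge3$ and small $\epsilon>0$, it is NP-hard to distinguish $D$-uniform hypergraphs on $n$ vertices that have a vertex cover of size at most $(1+\epsilon)n/(D-1)$ from those in which every vertex cover has size at least $(1-\epsilon)n$.

\begin{theorem}\label{thm:hard}
Fix $D\ge3$, and consider games with linear utilities, uniform payoffs and paths of at most $D$ links. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns a strongly Pareto-optimal profile whose welfare is within a factor $D-5/4$ of that of the best strongly Pareto-optimal strong Nash equilibrium.
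\end{theorem}

\begin{proof}
Let $(V,E)$ be a hypergraph as above, with $\epsilon$ small and rational. By taking disjoint copies we may assume that $n$ is large. Put $s=\lceil(1+\epsilon)n/(D-1)\rceil$, so that $D-1\le s\le n$. Create a link of capacity $1$ for each vertex, and an extra link $0$ of capacity $c_0=s/(D-1)$. There are three kinds of flows:
\begin{itemize}
\item a local flow with utility $t$ on each $v\in V$;
\item an \emph{edge flow} with path $e$ and utility $(1+\epsilon)t$ for each $e\in E$;
\item a \emph{filler flow} with path $T\cup\{0\}$ and utility $(1+2\epsilon)t$ for each $T\subseteq V$ with $|T|=D-1$.
\end{itemize}
For fixed $D$ the game has polynomial size.

Suppose that there is a small cover, and enlarge it to a cover $C$ of size $s$. Give rate $1/\binom{s-1}{D-2}$ to each filler flow with $T\subseteq C$, rate $1$ to each local flow outside $C$, and rate $0$ to all other flows. Every link is full. This vector $\x$ is supported by the price $1+2\epsilon$ on $C\cup\{0\}$ and the price $1$ elsewhere. By the proof of Theorem~\ref{thm:strong}, $\Sp(\x)$ is a strong equilibrium.

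It is also strongly Pareto-optimal. The links of $C\cup\{0\}$ already have their largest possible payoffs. If no link loses under $\y$, then the links of $C$ are filled entirely by filler flows. So all edge flows vanish, and
$$
s=\sum_T|T\cap C|\,y_T\le(D-1)\sum_Ty_T\le s.
$$
Thus every filler flow with positive rate has $T\subseteq C$. The links of $V\setminus C$ carry only local flows and do not gain. The welfare of $\x$ is at least
$$
W_1=n-s+c_0.
$$

Suppose instead that all covers are large, and consider any strongly Pareto-optimal profile. The vertices whose local flows have positive rate contain no edge $e$. Otherwise, moving a little capacity from these local flows to the edge flow would benefit the links of $e$ and affect no other link. So there are at most $\epsilon n$ such vertices. If the filler flows have total rate $\varphi\le c_0$, the edge flows have total rate at most $(n-(D-1)\varphi)/D$. The welfare is therefore at most
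$$
W_2=\epsilon n+(1+2\epsilon)\frac{n+c_0}{D}.
$$

As $n\to\infty$ and $\epsilon\to0$,
$$
\frac{W_1}{W_2}\longrightarrow\frac{D(D^2-3D+3)}{D^2-2D+2}=D-1-\frac{D-2}{D^2-2D+2}\ge D-\frac65,
$$
where the inequality is equivalent to $(D-3)(D-4)\ge0$. So $W_1>(D-5/4)W_2$ for small $\epsilon$ and large $n$. An algorithm as in the statement would return welfare above $W_2$ in the first case and at most $W_2$ in the second, and so would distinguish them.
\end{proof}

\section{Conclusions}\label{sec:concl}

The capacity allocation game has a strongly Pareto-optimal strong Nash equilibrium for all concave utilities, and no further continuous nondecreasing utility can be admitted. Such an equilibrium is found by filling links in order of price while leaving ties open for the links that fill later. For utilities in $\mathcal{U}_\gamma$ and either standard payoff type, its welfare is within a factor $\rho(D,\gamma)$ of the optimum on every network. No rule for selecting a Pareto-optimal Nash equilibrium guarantees more.

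Two questions remain open. The first is whether ties can be resolved with only local communication between links. The second is how well the best strongly Pareto-optimal equilibrium can be approximated for isoelastic utilities, which Theorem~\ref{thm:hard} does not cover.

\end{document}
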